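\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\N}{\mathsf N}
\newcommand{\dm}{\mathsf d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks
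\title{A Types Theorem for the Mixture Weights of\\ Constant-Step Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under finite-variance noise, invariant laws of constant-step SGD are close to Gaussian mixtures, but the mixture weights have been identified only under prescribed tail conditions.
We determine exactly when the weights converge as the step vanishes, and find every rule by which they can be selected.
The dimension is arbitrary, and the noise is additive and spherically symmetric, with any unbounded law of finite variance.
The weights converge on a dense set of landscapes if and only if the noise has one of four tail types: Pareto, lognormal, Weibull or Cram\'er.
Their limits are governed, respectively, by weighted basin volumes, products of basin distances, an impulse-control cost and the Freidlin--Wentzell action.
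For every other law, the weights have no limit on a nonempty open set of landscapes with at most three minima.
Among the four types, only the first generically retains several components and only the last responds to loss values.
The Gaussian is the only law that always selects the global minimum.
\end{abstract}

\section{Introduction}\label{sec:intro}
On a loss with several minima, stochastic gradient descent (SGD) with a fixed step $a$ divides its time among them.
\citet{LiWu2026} showed that finite noise variance suffices to describe its behavior near each one: every invariant law lies within $o(\sqrt a)$ of a Gaussian mixture in the Wasserstein distance $W_2$.
The covariances of that mixture are explicit. Its weights are left unknown, and are allowed to have no limit.
Yet the weights say which solution the algorithm delivers, and they enter global predictions at leading order.
For which noise laws do they converge, and what can the limit be?

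One difficulty is that the weights are set by rare transitions, which the noise covariance does not control.
Existing theories therefore fix the tail in advance, as sub-Gaussian or regularly varying, and reach different selection rules.
They do not say whether other rules exist, or whether any regularity is needed.
A further difficulty is that a general law offers no asymptotic formula for a transition probability.
The dominant mechanism may be one large innovation at one step size and many moderate innovations at another.

We consider the stochastic approximation
\begin{equation}\label{eq:recursion}
X_{n+1}=X_n-ag(X_n)+a\xi_{n+1},\qquad X_n\in\R^d,
\end{equation}
with i.i.d.\ spherically symmetric innovations.
For an invariant law, $w_{a,j}$ is the probability that the nearest root of $g$ is $m_j$.
Our answer has the form of the extremal types theorem \citep{Gnedenko1943}: there is a short list of possible limits, and each has an exact domain of attraction.
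Laws outside these domains need not look irregular. The tail
\begin{equation}\label{eq:bad-example}
\Pp(\norm\xi>r)=\exp\{-\sqrt r\,(1+\tfrac1{10}\sin\log r)\}
\end{equation}
is smooth and has all moments, but its weights fail to converge on an open set of losses.

The main step derives tail regularity from the convergence of the weights.
Without exponential moments, the probability of covering a distance is insensitive to the time allowed.
Hence a single function of distance describes all one-dimensional crossing rates, up to bounded factors.
A landscape with three wells compares two increments of this function.
If every such comparison eventually settles, a Tauberian argument shows that the increments are those of a power or a logarithm.

\paragraph{Contributions.}
\textbf{A complete classification.} Theorem~\ref{thm:types} gives a necessary and sufficient condition on the noise for generic convergence of the weights. Its negative part needs only one symmetric marginal (Theorem~\ref{thm:necessity}).
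\textbf{Explicit selection rules.} Theorems~\ref{thm:jump} and~\ref{thm:path} identify the limit for each type, uniformly over invariant laws and also for nongradient drifts. No density or irreducibility is assumed.
\textbf{Consequences for optimization.} Section~\ref{sec:consequences} determines when the mixture reduces to one Gaussian, when loss values matter, and when SGD finds the global minimum.

\paragraph{Relation to existing theory.}
Two of the four rules are known; Table~\ref{tab:position} lists the closest results.
The action rule is due to \citet{FW2012}. It was carried to discrete time by \citet{Kifer1990}, and to SGD with sub-Gaussian noise by \citet{Azizian2024}. Our proof also covers exponential tails.
The volume rule is the stationary counterpart of the well-to-well limits of \citet{IP2008} and \citet{HP2015}, which \citet{Simsekli2019} and \citet{WangRhee2025} developed for SGD.
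Several of these works allow state-dependent noise, which we do not treat.

Between these extremes, \citet{IPW2009} obtain exit times from an interval for Weibull jumps.
\citet{Bazhba2020} prove finite-horizon large deviations for scalar Weibull walks, with the jump cost used below.
To our knowledge, the multidimensional stationary rules for the lognormal and Weibull types, and the converse theorem, are new.
Limit theorems for chains with rare transitions usually assume that ratios of rates converge \citep{FK2017}. Our result shows what convergence requires of the noise itself.
Finally, the nonconvergent weights in \citet[Proposition~K.1]{LiWu2026} come from choosing among noncommunicating invariant laws. In Theorem~\ref{thm:types} the wells communicate, and every choice fails to converge.

\begin{table}[t]
\centering\small
\caption{Results on occupation of wells, with their noise assumptions.}
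\label{tab:position}
\begin{tabular}{p{0.26\linewidth}p{0.32\linewidth}p{0.33\linewidth}}
\toprule
Work & Noise & Conclusion\\
\midrule
\citet{LiWu2026} & Finite variance; state-dependent & Gaussian mixture with unidentified weights\\
\citet{Azizian2024} & Sub-Gaussian; state-dependent & Exponential order of stationary masses\\
\citet{WangRhee2025} & Regularly varying; optional clipping & Markov limit and occupation times\\
\citet{IPW2009} & Weibull jumps; $d=1$ & Exit time from one well\\
This paper & Any unbounded spherical law with finite variance; additive & Exact criterion for convergence; all generic limits\\
\bottomrule
\end{tabular}
\end{table}

\section{Model and assumptions}\label{sec:model}
We keep the drift conditions of \citet{LiWu2026}. Write $\varphi_t$ for the flow of $\dot x=-g(x)$.

\begin{assumption}[Noise, confinement and descent]\label{ass:standing}\leavevmode
\begin{enumerate}
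\item The law of $\xi$ is invariant under orthogonal maps, has unbounded support, and satisfies $\E\norm\xi^2<\infty$. For $d=1$, invariance means symmetry.
\item The drift $g$ is $C^2$ and globally Lipschitz, and $\ip x{g(x)}\ge c\norm x^2-K$ for some $c>0$. It has finitely many roots $m_1,\dots,m_\ell$, all hyperbolic.
\item Some $U\in C^2$ with bounded Hessian satisfies $\ip{\nabla U}g\ge c\norm g^2$ for some $c>0$.
\end{enumerate}
\end{assumption}
Bounded noise is excluded because it cannot cross steep barriers, so it leaves the weights undetermined.

Let $\Scal$ index the stable roots, and let $\mathcal I_a$ be the set of invariant laws.
We use the following results of \citet[Theorems~3.1 and~3.3, Lemma~E.1]{LiWu2026}.
The set $\mathcal I_a$ is nonempty for small $a$. Uniformly over $\pi\in\mathcal I_a$, with $X\sim\pi$ and fixed $\rho>0$,
\begin{gather}
\E\norm X^2\le K,\qquad \Pp\bigl(\min_j\norm{X-m_j}\ge\rho\bigr)=o(a),\qquad \sum_{j\notin\Scal}w_{a,j}\to0,\label{eq:concentration}\\
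W_2\Bigl(\pi,\sum_jw_{a,j}\N(m_j,aS_j)\Bigr)=o(\sqrt a).\label{eq:mixture}
\end{gather}
The matrices $S_j$ do not depend on $a$. At a stable root, $Dg(m_j)S_j+S_jDg(m_j)^T=\operatorname{Cov}\xi$.

A \emph{landscape} is a function $F\in C^3(\R^d)$ whose gradient $g=\nabla F$ satisfies part~2. Part~3 then holds with $U=F$.
The words open and dense refer to uniform convergence of gradients and Hessians on $\R^d$.

To describe tails, put $G(r)=\Pp(\norm\xi>r)$ and $H=-\log G$. Fix $r_0\ge1$ with $H(r_0)\ge1$, and set
\begin{equation}\label{eq:theta}
\theta(r)=\inf_{r_0\le s\le r}\frac{H(s)}s,\qquad v(r)=r\theta(r).
\end{equation}
Thus $v(r)$ is the cost of covering a distance $r$ with innovations of the most economical size.
A positive function $h$ is regularly varying with index $\beta$ if $h(xr)/h(r)\to x^\beta$ as $r\to\infty$, for all $x>0$. It is slowly varying if $\beta=0$.

\begin{definition}[Tail types]\label{def:types}
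The noise is of
\begin{itemize}
\item \emph{Pareto type} (P) if $G$ is regularly varying, with index $-\alpha$;
\item \emph{lognormal type} (L) if some $A(r)\to\infty$ satisfies $\{H(xr)-H(r)\}/A(r)\to\log x$ for all $x>0$;
\item \emph{Weibull type} (W) if $\theta(r)\to0$ and $v$ is regularly varying, with index $\beta\in(0,1]$;
\item \emph{Cram\'er type} (C) if $\E e^{\lambda\norm\xi}<\infty$ for some $\lambda>0$, that is, if $\theta(r)\not\to0$.
\end{itemize}
\end{definition}
In types P and L the function $H$ is slowly varying \citep[Appendix~B.2]{dHF2006}, so the four types are disjoint.
For $\beta<1$, type W says exactly that $H$ is regularly varying with index $\beta$ (Appendix~\ref{app:tools}).
Student laws have type P, and $H(r)=(\log r)^k$ with $k>1$ has type L.
The functions $H(r)=\sqrt r$ and $H(r)=r/\log r$ have type W. Laplace and Gaussian laws have type C.

\section{Convergence of the weights and selection rules}\label{sec:main}
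We state the classification first, and then the limits that it allows.

\begin{theorem}[Types theorem]\label{thm:types}
Let the noise satisfy Assumption~\ref{ass:standing}, in any dimension $d\ge1$.
\begin{enumerate}
\item If it has type P, L, W or C, then on an open dense set of landscapes the weights converge as $a\downarrow0$, uniformly over $\mathcal I_a$.
\item Otherwise, there is a nonempty open set of landscapes, each with at most three minima, on which no selection $\pi_a\in\mathcal I_a$ has convergent weights.
\end{enumerate}
\end{theorem}

Part~2 applies to~\eqref{eq:bad-example}, and to $G(r)=r^{-3}(1+\frac1{10}\sin\log r)$ for large $r$.
It still applies when either law is mixed with a Gaussian in an arbitrarily small proportion.

\paragraph{Transitions by one jump.}
For a set $\Acal$ of roots, let $\Tcal_j(\Acal)$ be the set of spanning trees of $\Acal$ with all edges directed toward $j$.
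For $j\in\Scal$, let $B_j$ be the basin of $m_j$.
Let $\widehat B_j\supset B_j$ be the union of $B_j$ and the stable manifolds of all roots from which a chain of connecting orbits leads to $m_j$.
If stable and unstable manifolds meet transversally, then $\widehat B_j$ is the closure of $B_j$, by the inclination lemma \citep[Chapter~6]{BH2004}.

\begin{theorem}[Pareto and lognormal rules]\label{thm:jump}
Under Assumption~\ref{ass:standing}, the following hold uniformly over $\mathcal I_a$, for $j,k\in\Scal$.
In type P, $w_{a,j}\to w_j^*>0$, where
\begin{equation}\label{eq:pareto}
w_j^*\propto\sum_{\tau\in\Tcal_j(\Scal)}\ \prod_{(i,i')\in\tau}\ \int_{B_{i'}}\frac{\mathrm dx}{\norm{x-m_i}^{d+\alpha}} .
\end{equation}
In type L, let
\begin{equation}\label{eq:lognormal}
E_j=\min_{\tau\in\Tcal_j(\Scal)}\sum_{(i,i')\in\tau}\log\dist(m_i,B_{i'}),
\end{equation}
and define $\widehat E_j\le E_j$ in the same way from the sets $\widehat B_{i'}$. Then
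\[
\log(w_{a,j}/w_{a,k})\ge\{\widehat E_k-E_j-o(1)\}A(1/a).
\]
Under transversality, therefore, $\log(w_{a,j}/w_{a,k})/A(1/a)\to E_k-E_j$.
\end{theorem}
For $d=1$ and $\alpha=3$, formula~\eqref{eq:pareto} shows that the occupation benchmark used by \citet{LiWu2026} is the limit of the stationary weights.

\paragraph{Transitions along optimal paths.}
In type W, a path consists of finitely many flow segments and jumps $h_1,\dots,h_n$.
In type C, a path is a Lipschitz curve $\phi$. We write $\Lambda(p)=\log\E e^{\ip p\xi}$; its Legendre transform $\Lambda^*$ is finite everywhere because the support is unbounded.
With infima over all paths from $x$ to $y$, define
\begin{equation}\label{eq:cost}
\begin{aligned}
\text{type W:}\quad&V(x,y)=\inf\sum_k\norm{h_k}^\beta,&v_a&=v(1/a);\\
\text{type C:}\quad&V(x,y)=\inf\int\Lambda^*\bigl(\dot\phi+g(\phi)\bigr)\dd t,\qquad&v_a&=1/a.
\end{aligned}
\end{equation}
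In both types, put $V_{ij}=V(m_i,m_j)$ and
\[
\widehat E_j=E_j=\min_{\tau\in\Tcal_j(\{1,\dots,\ell\})}\sum_{(i,i')\in\tau}V_{ii'} .
\]

\begin{theorem}[Weibull and Cram\'er rules]\label{thm:path}
Under Assumption~\ref{ass:standing}, in types W and C, every root satisfies
\[
\lim_{\rho\downarrow0}\limsup_{a\downarrow0}\sup_{\pi\in\mathcal I_a}
\Bigl|v_a^{-1}\log\pi\{\norm{x-m_j}\le\rho\}+E_j-\min_kE_k\Bigr|=0.
\]
\end{theorem}

In types L, W and C, call a root $j$ \emph{selected} if $E_j<\widehat E_k$ for all $k\ne j$.
The two theorems and~\eqref{eq:concentration} give $w_{a,j}\to1$ at a selected root.

\begin{proposition}[Generic selection]\label{prop:generic}
In types L, W and C, selection of a root persists under small changes of the landscape. The landscapes with a selected root are dense.
\end{proposition}

These results prove the first part of Theorem~\ref{thm:types}.

\paragraph{Why there is no fifth type.}
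The converse uses only one coordinate of the noise.

\begin{theorem}[Convergence forces regular tails]\label{thm:necessity}
Let $\xi$ be centered with finite variance, and not necessarily spherical.
Suppose that $\zeta=\ip e\xi$ is symmetric and unbounded for some unit vector $e$.
If the scalar law of $\zeta$ has none of the four types, then the conclusion of Theorem~\ref{thm:types}(2) holds.
\end{theorem}

Here is the mechanism. Put $\Phi(r)=-\log\Pp(\zeta_1+\dots+\zeta_{\lceil r\rceil}>r)$.
Take three wells in a row, with uphill distances $x_1,x_2$ to the right and $y_1,y_2$ to the left.
Up to small changes of these distances, the contest between the outer wells is decided by the sign of
\[
\{\Phi(x_1/a)-\Phi(y_1/a)\}-\{\Phi(y_2/a)-\Phi(x_2/a)\}.
\]
Convergent weights thus order the increments of $\Phi$ consistently across scales.
When the increments diverge, this forces them to be asymptotically proportional to those of $x^\beta$ or $\log x$.
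When they do not, double wells force a regularly varying tail.
A spherical law has the type of its marginals (Lemma~\ref{lem:marginal}), which completes the proof of Theorem~\ref{thm:types}.

\section{Single components, loss values and global minima}\label{sec:consequences}
In type P, every minimum keeps a positive weight. In the other types one component generically takes all the mass, and in two of them it does so quickly enough to simplify~\eqref{eq:mixture}.

\begin{corollary}[One explicit Gaussian]\label{cor:single}
In types W and C, if $j$ is selected, then
\[
\sup_{\pi\in\mathcal I_a}W_2\bigl(\pi,\N(m_j,aS_j)\bigr)=o(\sqrt a).
\]
\end{corollary}

The first three rules use the orbits of the flow but not its speed.

\begin{corollary}[Heavy tails ignore loss values]\label{cor:blind}
In types P, L and W, the quantities $w_j^*$, $E_j$ and $\widehat E_j$ depend on $g$ only through its oriented orbits.
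Any minimum of a landscape can be made the unique global minimum without changing them.
\end{corollary}

These rules express different notions of width.
For three wells on the line with $(x_1,y_1,x_2,y_2)=(2,1,2,3.5)$, type L gives $e^{E_j}=3.5,\,7,\,4$ from left to right and selects the left well.
Type W with $\beta=1$ gives $E_j=4.5,\,5.5,\,4$ and selects the right well.
In particular, heavy-tailed noise need not select the minimum that is farthest from its basin boundary.

Because the list of rules is complete, it also characterizes the noise that optimizes globally.

\begin{corollary}[Only Gaussian noise always finds the global minimum]\label{cor:gaussian}
Let the noise satisfy Assumption~\ref{ass:standing}, and consider landscapes with a unique global minimum.
If the noise is Gaussian, the weight of that minimum tends to one on every such landscape.
If it is not, this fails on a nonempty open set of them.
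\end{corollary}

\section{Discussion}\label{sec:discussion}
Finite variance determines the components of the stationary mixture. For spherical noise, Theorem~\ref{thm:types} says exactly what more is needed to determine its weights.
Regular variation is often imposed in metastability theory for convenience. Without exponential moments, one of the three forms in Definition~\ref{def:types} is also necessary.

The equivalence is proved for additive spherical noise.
For anisotropic laws, Theorem~\ref{thm:necessity} constrains each symmetric marginal, but different directions may have different types, and we have no sufficient condition.
The classification for state-dependent noise is open.
All results concern stationary laws and do not bound the time needed to approach them.

\section*{Reproducibility statement}
The results are analytic and use no simulations. All proofs are in the appendices.

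\section*{AI use statement}
This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

\begin{thebibliography}{99}\small
\bibitem[Azizian et~al.(2024)]{Azizian2024} W.~Azizian, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024. arXiv:2406.09241.
\bibitem[Banyaga and Hurtubise(2004)]{BH2004} A.~Banyaga and D.~Hurtubise. \emph{Lectures on Morse Homology}. Kluwer, 2004.
\bibitem[Bazhba et~al.(2020)]{Bazhba2020} M.~Bazhba, J.~Blanchet, C.-H.~Rhee and B.~Zwart. Sample path large deviations for L\'evy processes and random walks with Weibull increments. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem[Bingham et~al.(1987)]{BGT1987} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[de~Haan and Ferreira(2006)]{dHF2006} L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.
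\bibitem[Dembo and Zeitouni(1998)]{DZ1998} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem[Freidlin and Koralov(2017)]{FK2017} M.~Freidlin and L.~Koralov. Metastable distributions of Markov chains with rare transitions. \emph{J. Stat. Phys.} 167, 2017.
\bibitem[Freidlin and Wentzell(2012)]{FW2012} M.~I.~Freidlin and A.~D.~Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem[Gnedenko(1943)]{Gnedenko1943} B.~Gnedenko. Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire. \emph{Ann. of Math.} 44, 1943.
\bibitem[H\"ogele and Pavlyukevich(2015)]{HP2015} M.~H\"ogele and I.~Pavlyukevich. Metastability in a class of hyperbolic dynamical systems perturbed by heavy-tailed L\'evy type noise. \emph{Stoch. Dyn.} 15, 2015.
\bibitem[Imkeller and Pavlyukevich(2008)]{IP2008} P.~Imkeller and I.~Pavlyukevich. Metastable behaviour of small noise L\'evy-driven diffusions. \emph{ESAIM Probab. Stat.} 12, 2008.
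\bibitem[Imkeller et~al.(2009)]{IPW2009} P.~Imkeller, I.~Pavlyukevich and T.~Wetzel. First exit times for L\'evy-driven diffusions with exponentially light jumps. \emph{Ann. Probab.} 37:530--564, 2009.
\bibitem[Kifer(1990)]{Kifer1990} Y.~Kifer. A discrete-time version of the Wentzell--Freidlin theory. \emph{Ann. Probab.} 18, 1990.
\bibitem[Li and Wu(2026)]{LiWu2026} X.~Li and W.~B.~Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.
\bibitem[Patterson(1976)]{Patterson1976} S.~J.~Patterson. The limit set of a Fuchsian group. \emph{Acta Math.} 136, 1976.
\bibitem[Puhalskii(2023)]{Puhalskii2023} A.~A.~Puhalskii. Large deviation limits of invariant measures. \emph{Stoch. Dyn.}, 2023.
\bibitem[Savage(1954)]{Savage1954} L.~J.~Savage. \emph{The Foundations of Statistics}. Wiley, 1954.
\bibitem[Schneider and Schneider(1991)]{SS1991} H.~Schneider and M.~H.~Schneider. Max-balancing weighted directed graphs and matrix scaling. \emph{Math. Oper. Res.} 16, 1991.
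\bibitem[\c{S}im\c{s}ekli et~al.(2019)]{Simsekli2019} U.~\c{S}im\c{s}ekli, L.~Sagun and M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. \emph{ICML}, 2019.
\bibitem[Wang and Rhee(2025)]{WangRhee2025} X.~Wang and C.-H.~Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.
\end{thebibliography}

\clearpage
\appendix
\section*{Guide to the appendices}
The selection rules are proved first. The converse follows, and uses only two noise estimates from the earlier appendices.

\begin{center}\small
\begin{tabular}{p{0.68\linewidth}p{0.22\linewidth}}
\toprule
Question & Location\\
\midrule
Truncated moments, pseudo-orbits and escape from unstable roots & Appendix~\ref{app:tools}\\
The Pareto and lognormal rules & Appendix~\ref{app:jump}\\
The Weibull and Cram\'er rules & Appendix~\ref{app:path}\\
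Generic selection of one root & Appendix~\ref{app:generic}\\
\midrule
Crossing rates for an arbitrary heavy tail & Appendix~\ref{app:crossing}\\
From convergent weights to regular tails & Appendix~\ref{app:necessity}\\
Consequences for optimization & Appendix~\ref{app:consequences}\\
\bottomrule
\end{tabular}
\end{center}

Throughout, $r=1/a$ and $M_n=\xi_1+\dots+\xi_n$.
The positive constants $c,K$ vary between lines. They may depend on fixed parameters, but not on $a$ or the invariant law.
Estimates are asserted for all sufficiently large $r$.
We use the tree formula for an irreducible finite chain with rates $q_{ii'}$: its stationary mass at $j$ is proportional to $\sum_{\tau\in\Tcal_j}\prod_{(i,i')\in\tau}q_{ii'}$ \citep[Chapter~6, Lemma~3.1]{FW2012}.

\section{Truncated moments, pseudo-orbits and unstable roots}\label{app:tools}
If $H$ is regularly varying with index $\beta\in[0,1)$, then $v\sim H$ by \citet[Theorem~1.5.3]{BGT1987}.
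Conversely, let $v$ have index $\beta<1$ and let $\lambda>1$.
Then $\theta(\lambda r)<\theta(r)$ for large $r$, so the infimum defining $\theta(\lambda r)$ can be taken over $(r,\lambda r]$.
This gives $v(r)\le H(r)\le v(\lambda r)$, and hence $H\sim v$.

\begin{lemma}[Exponential moments below the tail]\label{lem:moment}
Let $0<\kappa<1/2$, or let $0<\kappa<1$ and assume that all moments of $\xi$ are finite.
Let $\omega_r$ be continuous functions with $0\le\omega_r\le1+\kappa H$ and $\omega_r\to0$ pointwise. Then
\begin{equation}\label{eq:moment}
\E\bigl[\norm\xi\,(e^{\omega_r(\norm\xi)}-1)\bigr]\to0.
\end{equation}
If $\theta\to0$ and $s_r\to\infty$, then for every unit vector $e$ and $x>0$,
\begin{equation}\label{eq:truncated}
\Pp\Bigl(\max_{n\le\lceil r\rceil}\sum_{k\le n}\ip e{\xi_k}\one\{\norm{\xi_k}\le s_r\}>xr\Bigr)\le\exp\{-(x-o(1))\kappa r\theta(s_r)\}.
\end{equation}
\end{lemma}
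\begin{proof}
By continuity, $\omega_r(s)\le1+\kappa H(s-)$ for $s>0$.
The variable $H(\norm\xi-)$ is stochastically dominated by a standard exponential variable.
H\"older's inequality therefore makes $\norm\xi e^{\kappa H(\norm\xi-)}$ integrable, and dominated convergence gives~\eqref{eq:moment}.

For~\eqref{eq:truncated}, take $\lambda=\kappa\theta(s_r)$ and $\omega_r(s)=\lambda\min(s,s_r)$.
The truncated summands are centered by symmetry. The inequality
\begin{equation}\label{eq:exp}
e^z\le1+z+|z|(e^{|z|}-1)
\end{equation}
shows that their moment generating function at $\lambda$ is $1+o(\lambda)$. Doob's inequality finishes the proof.
\end{proof}

Put $\dm(x)=\min_j\norm{x-m_j}$.
\citet[Appendix~A and Lemma~D.1]{LiWu2026} show that $\norm g\ge c\,\dm$ and $\nabla U(m_j)=0$.
Every orbit is bounded and, by descent, converges to a root. We may thus normalize $\min U=0$.
Since $\norm{g(\varphi_tx)}\ge e^{-Kt}\norm{g(x)}$,
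\begin{equation}\label{eq:descent}
U\circ\varphi_1\le U-c\,\dm^2,\qquad \norm{\nabla U}\le K\dm,\qquad c\,\dm^2\le U\le K(1+\dm^2).
\end{equation}
For $na\le T$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\norm{X_n-\varphi_{na}X_0}\le K_T\Bigl\{\max_{k\le n}\norm{aM_k}+a(1+\norm{X_0})\Bigr\}.
\end{equation}

An \emph{$\eta$-pseudo-orbit} is a sequence with $\norm{x_{k+1}-\varphi_1x_k}\le\eta(1+\norm{x_k})$.
A \emph{trap} for a stable root $j$ is a compact neighborhood $O_j\subset B_j$ of $m_j$ that $\varphi_1$ maps into its interior.
Sublevel sets of a quadratic Lyapunov function give arbitrarily small traps.
For small $\eta$, an $\eta$-pseudo-orbit cannot leave a given trap.

\begin{lemma}[Pseudo-orbits]\label{lem:pseudo}\leavevmode
\begin{enumerate}
\item For each $\rho>0$ and all small $\eta$, an $\eta$-pseudo-orbit has at most $K_\rho\log(2+\norm{x_0})$ points with $\dm\ge\rho$.
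\item Let $\eta_n\to0$, and consider $\eta_n$-pseudo-orbits ending in a fixed trap $O_j$. If their starting points converge to $x$, then $x\in\widehat B_j$. In particular, $\widehat B_j$ is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
Taylor's formula and~\eqref{eq:descent} give $U(x_{k+1})\le U(x_k)-c\,\dm(x_k)^2+K\eta^2$.
So $U$ can increase only when both values are within $K_1\eta^2$ of the same number $U(m_i)$.
Let $\vartheta(0)=1$, and let $\vartheta$ have slope zero within $K_1\eta^2$ of these numbers and slope one elsewhere.
Then $\vartheta(U(x_k))\ge1$ never increases.
If $\dm(x_k)\ge\rho$ and $\eta$ is small, it drops by at least $c\,\dm(x_k)^2\ge c_\rho\vartheta(U(x_k))$. This proves part~1.

For part~2, let the orbit of $x$ converge to $m_i$. If $i=j$ we are done.
Otherwise the pseudo-orbits come arbitrarily close to $m_i$, and later leave a fixed small ball about it.
Along a subsequence, their first points outside the ball converge to a point $x'\ne m_i$ whose backward $\varphi_1$-orbit stays in the closed ball.
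Thus $x'$ lies on the unstable manifold of $m_i$.
Repeat the argument from $x'$. The value of $U$ decreases from root to root, so the process ends, and it can end only at $m_j$.
Every point of $\widehat B_j$ starts such pseudo-orbits for all $\eta$, which gives closedness.
\end{proof}

\begin{lemma}[Escape from an unstable root]\label{lem:saddle}
There is $\rho_0>0$ such that, from any starting point, the chain stays within $\rho_0$ of a given unstable root for $Kr\log r$ steps with probability at most $1-c$.
\end{lemma}
\begin{proof}
Combine Lyapunov forms on the stable and unstable subspaces with opposite signs.
This gives a quadratic form $Q$, positive on the unstable subspace, whose derivative along the linearized flow is at least $c\norm z^2$.
Run two chains from the same point, with independent first innovations and common later innovations.
While both are within $\rho_0$ of the root, their difference satisfies $Q(z_{n+1})\ge Q(z_n)+ca\norm{z_n}^2$ for $n\ge1$.
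By spherical symmetry, $Q(z_1)\ge ca^2$ with a fixed positive probability.
On this event $Q(z_n)$ grows by a factor $1+ca$ per step, so one chain leaves within $Kr\log r$ steps.
The two chains have the same law.
\end{proof}

\section{The Pareto and lognormal rules}\label{app:jump}
For now assume only that $H$ is slowly varying, and put $p=rG(r)$.
Finite variance gives $\log(1/p)\ge\max\{\log r,H(r)/2\}-K$.
Hence $rG(xr)=p^{1+o(1)}$ for each fixed $x>0$.
Apply~\eqref{eq:truncated} with $\kappa=1/4$ and $s_r=\epsilon r$, noting that $r\theta(\epsilon r)\sim H(r)/\epsilon$.
For every $\eta>0$ and all sufficiently small $\epsilon$, we obtain
\begin{equation}\label{eq:small-sums}
\Pp\Bigl(\max_{n\le\lceil r\rceil}\Bigl\|a\sum_{k\le n}\xi_k\one\{\norm{\xi_k}\le\epsilon r\}\Bigr\|>\eta\Bigr)\le p^3.
\end{equation}
Call an innovation \emph{large} if its norm exceeds $\epsilon r$.
Divide time into blocks of $\lceil r\rceil$ steps.
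A block is \emph{quiet} if it has no large innovation and the event in~\eqref{eq:small-sums} does not occur on it.
A block fails to be quiet with probability $p^{1+o(1)}$.
By~\eqref{eq:gronwall}, the endpoints of consecutive quiet blocks form a $K\eta$-pseudo-orbit.

For stable $j$, let $O_j$ be a trap of diameter at most $\rho$. For unstable $j$, let $O_j$ be the ball of radius $\rho$ about $m_j$.
The parameters $\rho,\eta,\epsilon$ are chosen small, in this order.

\begin{lemma}[Mass outside the traps]\label{lem:outside}
Uniformly over $\mathcal I_a$, we have $1-\sum_{j\in\Scal}\pi(O_j)\le p^{1+o(1)}$.
\end{lemma}
\begin{proof}
Put $b=\lceil\log(1/p)\rceil$ and run the stationary chain for $b^4$ blocks.
Outside an event of probability $Kp^2+b^4p^{1+o(1)}$, we have $\norm{X_0}\le1/p$ and all blocks are quiet.
By Lemma~\ref{lem:pseudo}, at most $Kb$ block endpoints then lie outside $\bigcup_jO_j$.

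If the last endpoint is in no trap, then no endpoint is in a trap.
So at least $cb^3$ consecutive endpoints lie in balls about unstable roots.
By~\eqref{eq:gronwall}, the chain stays within $\rho_0$ of one such root throughout these blocks.
Since $\log r\le Kb$, Lemma~\ref{lem:saddle} and the Markov property bound the probability of such a stay by $\ell b^4e^{-cb^2}\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Fix a small $\delta>0$ before choosing $\rho$. For $j\in\Scal$, define
\begin{align*}
B_j^-&=\{y:\norm y<1/\delta,\ \dist(y,B_j^c)>\delta\},\\
B_j^+&=\{y:\norm y\ge1/\delta\ \text{ or }\ \dist(y,\widehat B_j)\le\delta\}.
\end{align*}
For distinct $i,j\in\Scal$, put $q_{ij}^\pm=\Pp(m_i+a\xi\in B_j^\pm)/G(r)$.

In type P, the measure $\Pp(a\xi\in\mathrm dy)/G(r)$ converges weakly, away from the origin, to a multiple of $\norm y^{-d-\alpha}\dd y$.
The set $\widehat B_j\setminus B_j$ lies in stable manifolds of unstable roots, so it is Lebesgue null.
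Hence, as $a\downarrow0$ and then $\delta\downarrow0$, the numbers $q_{ij}^\pm$ tend to a common multiple of the integrals in~\eqref{eq:pareto}.

In type L, $G(x'r)=o(G(xr))$ for $x'>x$.
So the probability that $a\xi$ has norm in $(x,x']$ and direction in a given open cap is asymptotic to a positive multiple of $G(xr)$.
Therefore, with errors that vanish in the same double limit,
\begin{equation}\label{eq:L-rates}
\frac{\log q_{ij}^-}{A(r)}\ge-\log\dist(m_i,B_j)-o(1),\qquad
\frac{\log q_{ij}^+}{A(r)}\le-\log\dist(m_i,\widehat B_j)+o(1).
\end{equation}
In both types $q_{ij}^\pm=p^{o(1)}$ for fixed $\delta$.

\emph{Transition probabilities.}
Let $n_*$ be the number of steps in $\lceil p^{-1/2}\rceil$ blocks, and start at $x\in O_i$.
Outside an event of probability $p^{1+o(1)}$, there is at most one large innovation, and the event in~\eqref{eq:small-sums} occurs on no block.
Without a large innovation, the chain ends in $O_i$.
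If $\xi_n$ is large, put $y=m_i+a\xi_n$.
When $\norm y<1/\delta$, the chain ends that block within $K(\rho+\eta)$ of $\varphi_ty$ for some $t\in[0,2]$, and then follows a $K\eta$-pseudo-orbit.

If $y\notin B_j^+$, the point $\varphi_ty$ lies in a fixed compact set disjoint from $\widehat B_j$.
By Lemma~\ref{lem:pseudo}(2), the pseudo-orbit then avoids $O_j$ when $\rho$ and $\eta$ are small.
If $y\in B_j^-$, it enters $O_j$ after a bounded number of blocks and stays there.
Since $n_*G(r)q_{ij}^\pm=p^{1/2+o(1)}$, the exceptional event is negligible. Uniformly in $x\in O_i$,
\begin{equation}\label{eq:jump-rates}
(1-o(1))q_{ij}^-\le\frac{\Pp_x(X_{n_*}\in O_j)}{n_*G(r)}\le(1+o(1))q_{ij}^+.
\end{equation}

\emph{Stationary masses.}
Let $P_{ij}$ be the average of these probabilities under $\pi(\cdot\mid O_i)$; if $\pi(O_i)=0$, use $x=m_i$.
Stationarity and Lemma~\ref{lem:outside} give, for $j\in\Scal$,
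\[
\Bigl|\sum_{i\in\Scal\setminus\{j\}}\{\pi(O_i)P_{ij}-\pi(O_j)P_{ji}\}\Bigr|\le p^{1+o(1)}.
\]
Let $\widetilde P$ be the stochastic matrix whose off-diagonal entries are $P_{ij}/(\ell\max_{i'\ne j'}P_{i'j'})$.
The normalized vector $(\pi(O_j))_{j\in\Scal}$ is invariant for $\widetilde P$ up to an error $p^{1/2+o(1)}$.
All entries of $\widetilde P$ are at least some $\kappa=p^{o(1)}$.
Thus $\widetilde P$ contracts differences of probability vectors by the factor $1-\kappa$, and its stationary vector $\widetilde w$ has entries at least $\kappa$.
It follows that $w_{a,j}=\widetilde w_j+O(p^{1/2+o(1)})=(1+o(1))\widetilde w_j$.

Apply the tree formula to $\widetilde w$. All trees have the same number of edges, so the factor $n_*G(r)$ in~\eqref{eq:jump-rates} cancels.
Letting $a\downarrow0$ and then $\delta\downarrow0$ proves both assertions.
\end{proof}

\section{The Weibull and Cram\'er rules}\label{app:path}
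In this appendix $O_j$ is the closed ball of radius $\rho$ about $m_j$, for every root.
The cost $V$ obeys the triangle inequality, and $V(x,\varphi_tx)=0$.
In type W, $V(x,y)\le\norm{x-y}^\beta$. In type C, motion at unit speed gives $V(x,y)\le K\norm{x-y}$ on bounded sets.

We also have $V(m_i,y)\to\infty$ as $\norm y\to\infty$.
In type W this holds because the flow decreases the norm outside a ball and $\sum\norm{h_k}^\beta\ge(\sum\norm{h_k})^\beta$.
In type C, $\Lambda^*(z)\ge c\norm z-K$. With dissipativity, this gives $\Lambda^*(\dot\phi+g(\phi))\ge c\,\mathrm d\norm\phi/\mathrm dt$ outside a ball.

\begin{lemma}[Lower bound for transitions]\label{lem:lower}
For $\delta>0$ and all small $\rho$, there is $T$ such that, for $x\in O_i$,
\[
\Pp_x(X_n\in O_j\text{ for some }n\le Tr)\ge e^{-v_a(V_{ij}+\delta)}.
\]
\end{lemma}
\begin{proof}
From each $x\in O_i$, some path reaches $m_j$ at cost less than $V_{ij}+\delta/2$.
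By Gronwall's inequality, the chain reaches $O_j$ if it starts near $x$ and $aM$ imitates the control of this path closely enough.
By compactness of $O_i$, it suffices to estimate the probability of imitating one fixed path.

In type C, restrict to $\norm{\xi_n}\le R$ for all relevant $n$, and apply Mogulskii's theorem for bounded increments \citep[Theorem~5.1.2]{DZ1998}.
This gives the lower bound with $\Lambda$ replaced by $\Lambda_R(p)=\log\E[e^{\ip p\xi};\norm\xi\le R]$.
For bounded $z$ and large $R$, the functions $\Lambda_R(p)-\ip pz$ are coercive in $p$ and increase with $R$.
Hence $\Lambda_R^*\downarrow\Lambda^*$ boundedly on bounded sets, and we let $R\to\infty$.

In type W, each flow segment is followed with probability tending to one.
Consider a jump $h$ and a tolerance $\eta$.
If $\beta<1$, use one innovation with $a\norm\xi\in(\norm h,\norm h+\eta]$ and direction within $\eta$ of that of $h$.
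Since $H\sim v$, this has probability $\exp\{-(\norm h^\beta+o(1))v_a\}$.

If $\beta=1$, choose $s\in[r_0,\eta r]$ with $H(s)\le(1+\eta)s\theta(\eta r)$. Then $s\to\infty$, because $\theta\to0$.
Moreover $G(3\eta r)\le e^{-v(3\eta r)}\le G(s)/2$.
So, with probability at least $c_\eta G(s)$, an innovation has norm in $(s,3\eta r]$ and direction within $\eta$ of that of $h$.
Require this of successive innovations until their norms sum to at least $\norm hr$.
That takes at most $\norm hr/s+1=o(r)$ steps, and moves the chain by $h+O(\eta)$.
Its probability is at least
\[
\{c_\eta G(s)\}^{\norm hr/s+1}\ge\exp\{-(1+\eta+o(1))(\norm h+\eta)v_a\}.
\]
Multiply over the pieces of the path by the strong Markov property, and take $\eta$ small.
\end{proof}

For the upper bound we build an exponential supermartingale.
Put $\Lambda_0=0$ in type W and $\Lambda_0=\Lambda$ in type C.
In type C let $\theta_*=\sup\{\lambda:\E e^{\lambda\norm\xi}<\infty\}$. By spherical symmetry, $\Lambda(p)=\infty$ when $\norm p>\theta_*$.

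\begin{lemma}[A smooth test function]\label{lem:test}
Fix a root $i$ and a small $\delta>0$. For all small $\rho$, there is a $C^2$ function $u\ge0$ with the following properties.
\begin{enumerate}
\item On each $O_j$, $|u-V_{ij}|\le K\delta$, with $K$ independent of $\delta$ and $\rho$.
\item The function $\Lambda_0(\nabla u)-\ip g{\nabla u}$ is at most $1$ everywhere, and at most $-c$ outside $\bigcup_jO_j$.
\item The functions $\norm{\nabla u}$ and $(1+\norm x^2)\norm{D^2u}$ are bounded. In type C, $\sup\norm{\nabla u}<\theta_*$. In type W,
\[
|u(x+h)-u(x)|\le\min\{(1-\delta/2)\norm h^\beta,\ K\log(2+\norm h)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_0=\min\{V(m_i,\cdot),\max_jV_{ij}\}$.
It is constant outside a compact set and satisfies $u_0(y)-u_0(x)\le V(x,y)$.
Let $u_\epsilon=u_0*\chi_\epsilon$ be a standard mollification.

In type W, $u_0$ and $u_\epsilon$ are $\beta$-H\"older with constant one, and $\ip g{\nabla u_0}\ge0$ as a distribution.
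The difference $\ip g{\nabla u_\epsilon}-\ip g{\nabla u_0}*\chi_\epsilon$ at $x$ equals
\[
\int\{u_0(y)-u_0(x)\}\bigl\{\ip{g(x)-g(y)}{\nabla\chi_\epsilon(x-y)}+\operatorname{div}g(y)\,\chi_\epsilon(x-y)\bigr\}\dd y=O(\epsilon^\beta).
\]
In type C, $u_0$ is Lipschitz. At points of differentiability, $\ip{\nabla u_0}z\le\Lambda^*(z+g)$ for all $z$, that is, $\Lambda(\nabla u_0)\le\ip g{\nabla u_0}$.
In particular $\norm{\nabla u_0}\le\theta_*$, and Jensen's inequality applies to the mollification.
In both types, with $\beta=1$ in type C,
\begin{equation}\label{eq:mollified}
\Lambda_0(\nabla u_\epsilon)-\ip g{\nabla u_\epsilon}\le K\epsilon^\beta.
\end{equation}

Next put $U_0=\log(1+U)$.
By~\eqref{eq:descent}, $U_0$ has the derivative bounds in part~3, and $\ip g{\nabla U_0}\ge c\norm{\nabla U_0}^2$.
Outside the balls, $\ip g{\nabla U_0}\ge c_\rho>0$.
Since $\sqrt{1+U}$ is Lipschitz, $|U_0(x+h)-U_0(x)|\le2\log(1+K\norm h)\le K\norm h^\beta$.
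Choose $\lambda>0$, independently of $\delta$ and $\rho$, so that $\Lambda_0(\lambda\nabla U_0)\le\frac\lambda2\ip g{\nabla U_0}$.
Require also that $\lambda U_0$ have H\"older constant at most $1/2$ in type W, and Lipschitz constant below $\theta_*$ in type C.

Set $u=(1-\delta)u_\epsilon+\delta\lambda U_0$. Convexity and~\eqref{eq:mollified} give
\[
\Lambda_0(\nabla u)-\ip g{\nabla u}\le K\epsilon^\beta-\tfrac12\delta\lambda\ip g{\nabla U_0}.
\]
Take $\rho$ so small that $u_0$ oscillates by at most $\delta$ on each ball, and then take $\epsilon$ small.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
For this $u$, uniformly in $x$,
\[
\log\E_xe^{v_a\{u(X_1)-u(x)\}}\le av_a\bigl\{\Lambda_0(\nabla u(x))-\ip{g(x)}{\nabla u(x)}+o(1)\bigr\}.
\]
\end{lemma}
\begin{proof}
Put $y=x-ag(x)$ and $\Delta=v_a\{u(y+a\xi)-u(y)\}$.
The Hessian bound gives $u(y)-u(x)=-a\ip{g(x)}{\nabla u(x)}+O(a^2)$ and $\nabla u(y)=\nabla u(x)+O(a)$.
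Write $L_u=\sup\norm{\nabla u}$.

In type C, $|\Delta-\ip{\nabla u(x)}\xi|\le Ka(\norm\xi+\norm\xi^2)$, and both terms are bounded by $L_u\norm\xi$.
Since $L_u<\theta_*$, we get $\E e^\Delta=e^{\Lambda(\nabla u(x))}+O(a)$, as required.

In type W, $av_a=\theta(r)\to0$, and $|\Delta|\le\omega_r(\norm\xi)$ with
\[
\omega_r(s)=v_a\min\{L_uas,\ (1-\delta/2)(as)^\beta,\ K\log(2+as)\}.
\]
We claim that $\omega_r(s)\le(1-\delta/4)v(s)$ for $s\ge r_0$. Fix a small $\epsilon_1>0$.
For $\epsilon_1\le as\le1/\epsilon_1$, use the second term and the uniform convergence theorem for $v$.
For $as>1/\epsilon_1$, use the third term and Potter's bound $v(s)\ge\frac12(as)^{\beta/2}v_a$.
For $as<\epsilon_1$, use
\[
v(s)\ge s\theta(\epsilon_1r)=(1+o(1))\epsilon_1^{\beta-1}\,as\,v_a,
\]
with the first term if $\beta<1$ and the second if $\beta=1$. This proves the claim.

Since $v\le H$, and all moments are finite in type W, Lemma~\ref{lem:moment} applies with $\kappa=1-\delta/4$.
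Also $\E\Delta=O(a^2v_a)$ and $|\Delta|\le L_uav_a\norm\xi$.
Now~\eqref{eq:exp} and~\eqref{eq:moment} give $\E e^\Delta\le1+o(av_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $n_1\ge1$ be the first positive time at which the chain is in one of the balls.
By the last two lemmas, the conditional mean of $e^{v_au(X_n)}\ge1$ shrinks by a factor $e^{-cav_a}$ at each step taken from outside the balls.
It grows by a bounded factor at a step taken from inside.
Hence $n_1$ is finite from every starting point, and optional stopping gives
\begin{equation}\label{eq:upper}
\Pp_x(X_{n_1}\in O_j)\le e^{-v_a(V_{ij}-K\delta)},\qquad x\in O_i.
\end{equation}

For the stationary chain, let $\sigma_n$ label the first ball visited at or after time $n$.
For a nonempty proper set $\Acal$ of roots, put $J(\Acal)=\Pp(\sigma_0\in\Acal,\sigma_1\notin\Acal)$.
Stationarity gives $J(\Acal)=J(\Acal^c)$.
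The label can change only at a visit to a ball, and it must change during a passage from $O_i$ to $O_j$.
Lemma~\ref{lem:lower} and~\eqref{eq:upper} therefore give
\[
\frac1{Tr}\max_{i\in\Acal,\,j\notin\Acal}\pi(O_i)e^{-v_a(V_{ij}+\delta)}\le J(\Acal)\le\sum_{i\in\Acal,\,j\notin\Acal}\pi(O_i)e^{-v_a(V_{ij}-K\delta)}.
\]
Put $e_i=-v_a^{-1}\log\pi(O_i)$, and note that $\log r=o(v_a)$.
By~\eqref{eq:concentration}, $\min_ie_i\to0$. Singleton sets $\Acal$ then show that all $e_i$ are bounded.
As $a\downarrow0$ and then $\rho\downarrow0$, along any invariant laws, every limit point $e$ satisfies
\begin{equation}\label{eq:balance}
\min_{i\in\Acal,\,j\notin\Acal}(e_i+V_{ij})=\min_{i\in\Acal,\,j\notin\Acal}(e_j+V_{ji})\qquad\text{for all }\Acal.
\end{equation}
These are the balance equations of \citet{SS1991} and \citet{Puhalskii2023}.
They determine $e$ up to a constant. Indeed, let $e,e'$ be solutions, and let $\Acal$ be the set where $e-e'$ attains its maximum.
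If $\Acal$ were proper, the left sides would differ by this maximum and the right sides by strictly less.

Finally, $(E_j)$ is a solution. To see this, apply the tree formula and the equality of flows across $\Acal$ to the rates $e^{-tV_{ij}}$, and let $t\to\infty$.
Thus $e_j=E_j-\min_kE_k$.
\end{proof}

\section{Generic selection}\label{app:generic}
We prove Proposition~\ref{prop:generic}. Here $g=\nabla F$, and roots of nearby landscapes are labeled by continuation.

\paragraph{Persistence.}
In types W and C, each $V_{ij}$ is continuous in $F$.
For upper semicontinuity, use a fixed nearly optimal control and correct its endpoints.
For lower semicontinuity, take $u$ from Lemma~\ref{lem:test}.
Every nearby drift $g'$ satisfies $\Lambda_0(\nabla u)\le\ip{g'}{\nabla u}$ outside the balls.
So, along a path for $g'$, the cost of any jump, and of any portion outside the balls, is at least the increase of $u$.
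Delete successively the portion between the first and last visit to each ball that the path meets.
This loses at most $\ell K\delta$ of the increase of $u$, and gives $V'_{ij}\ge V_{ij}-K\delta$.

In type L, $\dist(m_i,B_j)$ is upper semicontinuous, since a point of $B_j$ stays in that basin under small perturbations.
The distance $\dist(m_i,\widehat B_j)$ is lower semicontinuous by Lemma~\ref{lem:pseudo}(2), since chains of orbits of nearby drifts give pseudo-orbits of $g$.
In all three types, the inequalities $E_j<\widehat E_k$ therefore persist.

\paragraph{Reduction to a tie between two minima.}
In type L, first perturb $F$ so that its stable and unstable manifolds are transverse.
This is possible by the Kupka--Smale theorem: on a compact Riemannian manifold, transversality is generic among gradient fields \citep[Chapter~6]{BH2004}.
To apply it, embed a large forward-invariant ball isometrically in a compact manifold and extend $F$. Then cut off the perturbation outside that ball.
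Now $\widehat E=E$.

In types W and C, every edge leaving a stable root $j$ has positive cost.
In type W, $\norm{x-m_j}$ decreases along the flow in a ball of some radius $\rho_1$, so
\begin{equation}\label{eq:radial}
V(m_j,x)\ge\min\{\norm{x-m_j},\rho_1\}^\beta.
\end{equation}
In type C, the cost of a path bounds the increase of $\lambda U_0$ along it, and $U_0$ has a strict local minimum at $m_j$.
It follows that minimizers of $E$ are stable.
Indeed, an unstable root $k$ lies in the closure of some $B_j$, so $V_{kj}=0$.
In an optimal tree for $k$, replacing the edge that leaves $j$ by $(k,j)$ gives $E_j<E_k$.

Suppose that two stable roots $j,k$ both minimize $E$.
We construct an arbitrarily small perturbation that preserves $E_j$ and strictly lowers $E_k$.
It removes $j$ from the set of minimizers and, by continuity, adds no other root. Repetition then proves density.

The gradient will change only in the interior of a small trap $O$ about $m_j$, and every point of $O$ will still flow to the root in $O$.
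All basins, and transversality, are then unchanged. So is $E_j$.
In type L this holds because a tree directed to $j$ has no edge leaving $j$.
In types W and C, any path that meets $O$ can be stopped there and its edge redirected to $j$. Hence $E_j$ does not depend on the drift inside $O$.

\paragraph{Types L and W.}
Let $O$ be a small ball of radius $\rho$, with $\rho<\rho_1$ in type W.
Let $\chi$ be a cutoff supported in its interior and equal to one near $m_j$.
Subtracting $t\chi(x)\ip{D^2F(m_j)e}{x-m_j}$ from $F$ moves $m_j$ to $m_j+te+O(t^2)$.
Take an optimal tree for $k$, and let $(j,j')$ be its edge leaving $j$.
In type L, direct $e$ toward a nearest point of the closure of $B_{j'}$. This shortens that edge and changes no other edge of the tree.

In type W, represent the edges by paths whose total cost approaches $E_k$.
Suppose that the path of an edge $(i,i')$ with $i\ne j$ meets $O$.
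If $i$ were on the branch from $j$ to $k$, we could replace $(j,j')$ and $(i,i')$ by $(i,j)$ and $(j,i')$.
By~\eqref{eq:radial}, this would save at least $\rho_1^\beta-\rho^\beta$, which is impossible.
So $i$ is off that branch, and we stop the path in $O$ and redirect its edge to $j$.
After these changes, the perturbation affects only the path leaving $j$.

That path leaves $O$ for the last time by a jump to some point $y$.
By~\eqref{eq:radial} and subadditivity, we may replace everything up to $y$ by one jump from $m_j$.
Along a subsequence, these points converge to some $y_*\ne m_j$.
Directing $e$ toward $y_*$ lowers the total costs by at least $ct$ for small $t$, and so lowers $E_k$.

\paragraph{Type C.}
Let $O$ be the component of $\{F\le F(m_j)+\rho^2\}$ containing $m_j$.
Take a smooth function $0\le\chi_0\le1$ supported in $(0,\rho^2)$, with integral $\rho^2/2$.
Put $\chi=\chi_0(F-F(m_j))$ on $O$ and $\chi=0$ elsewhere.
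Then $\gamma\nabla F$, with $\gamma=1-t\chi$, is again a gradient.

A path with control $z=\dot\phi+\nabla F(\phi)$ can be traversed at $\gamma$ times its speed. Its cost for the new drift is $\int\gamma^{-1}\Lambda^*(\gamma z)$, in the original time.
Write $\Lambda^*(z)=h(\norm z)$. The function $sh'(s)-h(s)=s^2(h(s)/s)'$ is nondecreasing, and of exact order $s^2$ near zero. Hence, for $t\le1/2$,
\[
\Lambda^*(z)-\gamma^{-1}\Lambda^*(\gamma z)\ge ct\chi\min\{\norm z^2,1\}.
\]
Thus no path becomes more expensive.

Since $V(m_j,\cdot)\le K\rho^2$ on $O$, a nearly optimal path from $m_j$ spends at most $K\rho^2$ before its first exit from $O$.
On this portion, $\int\norm z\one\{\norm z>1\}\le K\rho^2$ and $\norm{\nabla F}\le K\rho$. Therefore
\[
\frac{\rho^2}2=\int\chi\,\ip{\nabla F}{z-\nabla F}\le\int\chi\min\{\norm z^2,1\}+K\rho^3.
\]
For small $\rho$, every edge leaving $j$ thus becomes cheaper by at least $ct\rho^2$. This lowers $E_k$ and completes the proof.\qed

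\section{Crossing rates for an arbitrary heavy tail}\label{app:crossing}
In this appendix and the proof of Theorem~\ref{thm:necessity}, $\zeta$ is symmetric, with finite variance and no exponential moment.
The symbols $M_n,G,H,\theta,v$ now refer to $\zeta$. Define
\[
\Psi(r)=\Pp(M_{\lceil r\rceil}>r)=e^{-\Phi(r)},\qquad R_t=\max_{0\le m\le n\le tr}a(M_n-M_m).
\]
We call $R_t$ the \emph{rise} of $aM$ up to time $t$.
Chebyshev's inequality gives $\Phi\to\infty$.
Cram\'er's theorem in $\R$ needs no moment assumption \citep[Theorem~2.2.3]{DZ1998}, and here its rate function vanishes. Thus
\begin{equation}\label{eq:subexp}
\Pp(aM_{\lceil sr\rceil}>x)=e^{-o(r)}\qquad(s,x>0).
\end{equation}

\begin{lemma}[Insensitivity to the time allowed]\label{lem:time}
For $0<x<y$ and $s,t>0$, there is $K$ such that $\Pp(R_t>y)\le K\,\Pp(aM_{\lceil sr\rceil}>x)$ for all large $r$.
\end{lemma}
\begin{proof}
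Let $Z(t)=aM_{\mathcal N(tr)}$, where $\mathcal N$ is an independent unit Poisson process.
The rise of $Z$ on $[0,2t]$ exceeds $y$ with probability at least $\frac12\Pp(R_t>y)$.
By L\'evy's inequality, $\Pp(Z(s/2)>x)\le2\Pp(aM_{\lceil sr\rceil}>x)+e^{-cr}$.
In view of~\eqref{eq:subexp}, it suffices to prove, for all $t>s>0$,
\begin{equation}\label{eq:poisson}
\Pp(\text{the rise of $Z$ on $[0,t]$ exceeds }y)\le K\,\Pp(Z(s)>x)+e^{-cr}.
\end{equation}
Put $\delta=(y-x)/5$, $\eta=\delta^2/\{2(y+\delta)\}$ and $k=2t(y+\delta)/(s\delta)$.
Choose $b$ so large that $\mu_b=\E[\zeta;\zeta>b]$ satisfies $te^k\mu_b\le\delta/2$.
Split $Z$ into independent parts $Z_0,Z_1,Z_2$, according as $\zeta\le b$, $b<\zeta\le\eta r$, or $\zeta>\eta r$.

\emph{The part $Z_0$.}
Its rise is at most that of the centered process with jumps $|\zeta|\le b$. So it exceeds $\delta$ with probability at most $e^{-cr}$.
Also $Z_0(s)\to-s\mu_b$ in probability, so $\Pp(Z_0(s)\ge-\delta)\ge1/2$.

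\emph{The part $Z_2$.}
If $Z_2(t)>z$ with $z\le y$, then at most $y/\eta+1$ of its jumps already have a sum above $z$.
Keeping each jump with probability $s/t$ produces a copy of $Z_2(s)$. Hence
\begin{equation}\label{eq:Z2}
\Pp(Z_2(t)>z)\le(t/s)^{y/\eta+1}\,\Pp(Z_2(s)>z),\qquad z\le y.
\end{equation}

\emph{The part $Z_1$.}
We claim that
\begin{equation}\label{eq:Z1}
\Pp(Z_1(t)>z+3\delta)\le2\,\Pp(Z_1(s)>z),\qquad z\le y.
\end{equation}
We may assume that $z\ge0$ and that the jump measure $\nu$ of $Z_1$ is nonzero.
Let $L(\lambda)=\int(e^{\lambda h}-1)\nu(\mathrm dh)$.
Since $sL'(0)\le s\mu_b<\delta$, some $\lambda>0$ satisfies $sL'(\lambda)=z+\delta$.
Under the exponential tilt by $\lambda$, the variable $Z_1(s)$ has mean $z+\delta$ and variance at most $\eta(z+\delta)\le\delta^2/2$.
Chebyshev's inequality gives
\[
\Pp(Z_1(s)>z)\ge\tfrac12e^{-\lambda(z+2\delta)}.
\]
For $w\ge0$ we have $e^w-1\le we^w/k+e^kw$. Hence $tL(\lambda)\le t\lambda\{L'(\lambda)/k+e^k\mu_b\}\le\lambda\delta$.
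Chernoff's bound now gives $\Pp(Z_1(t)>z+3\delta)\le e^{-\lambda(z+2\delta)}$, which proves~\eqref{eq:Z1}.

Apply~\eqref{eq:Z2} and~\eqref{eq:Z1} in turn, each conditionally on the other part. This yields
\[
\Pp(Z_1(t)+Z_2(t)>y-\delta)\le K\,\Pp(Z_1(s)+Z_2(s)>y-4\delta)\le2K\,\Pp(Z(s)>x).
\]
Together with the bound on the rise of $Z_0$, this is~\eqref{eq:poisson}.
\end{proof}

Write $\psi(x)=\Psi(xr)$ for $x>0$, and $\psi(x)=1$ for $x\le0$. For $0<x<y$ and $t>0$, the lemma gives
\begin{equation}\label{eq:psi}
\Pp(R_t>y)\le K\psi(x),\qquad \psi(y)\le K\,\Pp(aM_{\lceil tr\rceil}>x),\qquad \sup_{y\le z\le y+t}\psi(z)\le K\psi(x).
\end{equation}
Concatenating two walks and using the first bound also gives
\begin{equation}\label{eq:product}
\psi(x)\psi(y)\le K\psi(z)\qquad(z<x+y).
\end{equation}

\paragraph{Test landscapes.}
Rotate so that $\zeta$ is the first coordinate of $\xi$.
Let $f$ be a smooth function on $\R$, equal to a convex quadratic on each of two outer half-lines.
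Let its critical points be nondegenerate and ordered as $m_1<s_1<m_2$ or $m_1<s_1<m_2<s_2<m_3$, where the $m_i$ are minima.
The uphill distances $x_i=s_i-m_i$ and $y_i=m_{i+1}-s_i$ can be prescribed freely.

A \emph{test landscape} is any landscape within a small distance $\eta$ of $f(x^{(1)})+\frac12\sum_{k\ge2}(x^{(k)})^2$.
Its roots are close to those of this function and have the same stability.
The bounds~\eqref{eq:concentration} do not require spherical symmetry here. The last one needs only noise in the unstable directions, which are close to the first axis.
The first coordinate of the chain satisfies
\[
Y_{n+1}=Y_n-ab_n+a\zeta_{n+1},\qquad|b_n-f'(Y_n)|\le\eta.
\]
For an interval $I$, write $\pi I$ for the stationary probability that $Y_0\in I$.
We fix a small $\delta$ first, and take $\eta$ small afterwards.
The notation $z^\pm$ stands for $z\pm k\delta$, where $k\ge1$ is an absolute constant that may grow from line to line.

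Let $m$ be a minimum of $f$, and let $s$ be the next maximum to its right, or $+\infty$. Take $m<l<u<s$.
For small $\eta$, we have $b_n\ge c$ while $Y_n\in[l,u]$.
Since $y-af'(y)$ is increasing, $Y_n\le l$ implies $Y_n-ab_n\le l+Ka$.
Therefore a passage from $(-\infty,l]$ to $[u,\infty)$ requires a rise of $aM$ by $u-l-Ka$.
A stay of $n$ steps in $[l,u]$ requires a rise by $can-(u-l)$.

Apply these facts to $[u,u']$, $[l',u']$ and $[l',l]$, where $m<l'<l$ and $u<u'<s$.
When the noise sums are small, the chain cannot reach $u'$, must soon fall below $l'$, and cannot then return to $l$.
So there are $t_0,\eta_0>0$ such that
\begin{equation}\label{eq:relax}
Y_0\le u,\quad n\ge t_0r,\quad\max_{k\le n}|aM_k|\le\eta_0\qquad\Longrightarrow\qquad Y_n\le l.
\end{equation}
For $n=O(r)$, the noise condition has probability tending to one.

Put $\sigma_n=1$ if the first visit to $\R\setminus(l,u)$ at or after time $n$ is in $[u,\infty)$, and $\sigma_n=0$ otherwise.
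Such a visit occurs almost surely, by the law of large numbers.
For each $N$, stationarity gives
\begin{equation}\label{eq:J}
J:=\Pp(\sigma_0=0,\sigma_N=1)=\Pp(\sigma_0=1,\sigma_N=0).
\end{equation}

\begin{lemma}[Crossing bounds]\label{lem:crossing}
Let $s<\infty$ and $N=\lceil\tau r\rceil$, with $\tau$ sufficiently small in terms of $\delta$ and $f$.
\begin{enumerate}
\item For an interval $I$ with $z=\min\{l,\sup I\}\ge m_1$,
\[
\Pp(Y_0\in I,\ \sigma_0=0,\ \sigma_N=1)\le K\,\pi I\;\psi((u-z)^-).
\]
\item If $u\le u'<s$, then $\pi[u,u']\le KJ$.
\item Let $m'$ be the minimum after $s$, and let $f'>0$ on $(m',u']$. Then $\pi[u,u']\,\psi((m'-u)^+)\le KJ$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $f'$ is bounded below on $[m_1,\infty)$.
Choose $\tau$ so that, over $N$ steps in this half-line, the drift moves $Y$ upward by at most $\delta$.

On the event in part~1, $Y$ is at most $z$ at some time before $N$. From time $N$ on, it stays in $(l,u)$ until it reaches $[u,\infty)$.
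Choose $t_1$ so that a stay of $\lfloor t_1r\rfloor$ steps in $[l,u]$ requires a rise by $u-z$.
If the stay is shorter, consider the last time before $N$ at which $Y\le z$, and the first later time at which $Y\ge u$.
Between them the drift contributes at most $\delta+Ka$, since it points downward after time $N$.
In either case $R_{\tau+t_1+1}>u-z-2\delta$.
This event is independent of $Y_0$, so~\eqref{eq:psi} proves part~1.

For every integer $k$, we have $\Pp(Y_0\ge u,\ Y_{kN}\le l)\le kJ$.
Part~2 follows from~\eqref{eq:relax}, with $k$ large and fixed.

For part~3, start in $[u,u']$.
By~\eqref{eq:relax} at $m'$, we have $Y\le m'+\delta$ after $\lceil t_0r\rceil$ steps, with probability tending to one.
By symmetry and~\eqref{eq:psi}, the next $N$ innovations lower $aM$ by more than $m'-u+3\delta$ with probability at least $c\,\psi((m'-u)^+)$.
This forces a visit to $(-\infty,u]$ during those steps.
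Apply the strong Markov property at the first such visit, and then~\eqref{eq:relax} at $m$.
For large fixed $k$, this gives $Y_{kN}\le l$ with conditional probability tending to one.
\end{proof}

All these statements have mirror images under $Y\mapsto-Y$.

\section{From convergent weights to regular tails}\label{app:necessity}
The next lemma turns a consistent ordering of increments into a limit.
Its weighting device is in the spirit of \citet{Patterson1976}, and its last step is the partition argument of qualitative probability \citep{Savage1954}.
For a compact interval $I$, let $I^{+\delta}$ and $I^{-\delta}$ be obtained by moving both endpoints outward and inward by $\delta$.

\begin{lemma}[Ordered increments]\label{lem:tauber}
Let $\phi$ be nondecreasing on $[0,\infty)$, with $\phi(t)\le Ke^t$.
For $I=[x,y]$ with $x<y$, put $\Delta_tI=\phi(t+y)-\phi(t+x)$, and assume that $\Delta_tI\to\infty$.
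Suppose that for all $I,I'\subset(0,1)$ and all small $\delta>0$, one of the inequalities
\[
\Delta_tI^{-\delta}\le\Delta_tI'^{\,+\delta},\qquad\Delta_tI'^{\,-\delta}\le\Delta_tI^{+\delta}
\]
holds for all large $t$.
Then there is $\beta\in[0,1]$ such that, with $\mu(\mathrm dx)=e^{\beta x}\dd x$,
\[
\Delta_tI/\Delta_tI'\to\mu(I)/\mu(I')\qquad\text{for all compact intervals }I,I'.
\]
\end{lemma}
\begin{proof}
Let $\beta$ be the abscissa of convergence of $\int e^{-\lambda s}\dd\phi(s)$. It lies in $[0,1]$.

\emph{Step 1. If $I,I'\subset(0,1)$ and $\Delta_tI\le\Delta_tI'$ for $t\ge t_0$, then $\mu(I)\le\mu(I')$.}
For $\epsilon,T>0$, put
\[
k(t)=\exp\{-\beta t+\epsilon T-\epsilon|t-T|\},\qquad Z_T=\int k\dd\phi.
\]
Then $Z_T<\infty$. Since $k(t)=e^{-(\beta-\epsilon)t}$ on $[0,T]$, we have $Z_T\to\infty$ as $T\to\infty$.
For $x\in(0,1)$, the ratio $k(s-x)/k(s)$ lies between $e^{\beta x-\epsilon}$ and $e^{\beta x+\epsilon}$.
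By Fubini's theorem,
\[
\int_{t_0}^\infty k(t)\Delta_tI\dd t=\int\!\!\int_Ik(s-x)\one\{s-x\ge t_0\}\dd x\dd\phi(s).
\]
Hence $e^{-\epsilon}\mu(I)Z_T-K\le e^\epsilon\mu(I')Z_T$, with $K$ independent of $T$.
Let $T\to\infty$ and then $\epsilon\downarrow0$.

\emph{Step 2. If $I,I'\subset(0,1)$ and $\mu(I)<\mu(I')$, then $\Delta_tI\le\Delta_tI'$ for all large $t$.}
Apply the hypothesis to $I^{+\delta}$ and $I'^{\,-\delta}$.
The second alternative reads $\Delta_tI'^{\,-2\delta}\le\Delta_tI^{+2\delta}$, which Step~1 excludes for small $\delta$.
The first alternative is the claim.

\emph{Step 3.}
Let $I,I'\subset(0,1)$, and let the integers $n,n'$ satisfy $\mu(I)/n<\mu(I')/n'$.
Divide $I$ into $n$ intervals of equal $\mu$-measure, and $I'$ into $n'$ such intervals.
By Step~2, every increment over a piece of $I$ is eventually at most every increment over a piece of $I'$.
Thus $\Delta_tI/n\le\Delta_tI'/n'$ for large $t$, and so $\limsup\Delta_tI/\Delta_tI'\le\mu(I)/\mu(I')$.
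Exchanging $I$ and $I'$ gives the limit.
Shifts of $t$ and additivity extend it to all intervals.
\end{proof}

\begin{lemma}[From sums to single innovations]\label{lem:single}
Suppose that $\Phi(xr)/\Phi(r)\to x^\beta$ for all $x>0$.
If $0\le\beta<1$, then for every $\lambda>1$,
\begin{equation}\label{eq:single}
c\,rG(r)\le\Psi(r)\le KrG(r/\lambda).
\end{equation}
If $\beta=1$, then $v\sim\Phi$.
\end{lemma}
\begin{proof}
The lower bound in~\eqref{eq:single} follows from L\'evy's inequality $\Pp(\max_{k\le n}|\zeta_k|>r)\le2\Pp(|M_n|>r)$.

For the upper bound, write $1/\lambda=1-3\delta$.
Suppose that $aM_{\lceil r\rceil}>1$ and no innovation exceeds $r/\lambda$.
When $aM$ first exceeds $\delta$, its value $z$ lies in $(\delta,1-2\delta]$. It must then rise by more than $1-z$.
On this range $z^\beta+(1-z)^\beta\ge1+2c$.
Discretize $z$ on a sufficiently fine finite grid, and use the strong Markov property and~\eqref{eq:psi}.
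The event has probability at most $e^{-(1+c)\Phi(r)}=o(\Psi(r))$, which proves~\eqref{eq:single}.

Now let $\beta=1$.
Choose $s\le r$ with $H(s)/s\sim\theta(r)$; then $s\to\infty$.
Require the first $\lceil r/(\delta s)\rceil$ innovations to exceed $s$, and the others to have a nonnegative sum. This gives
\[
\Phi(r/\delta)\le\lceil r/(\delta s)\rceil\{H(s)+\log2\}+\log2\le(1+o(1))(1+1/\delta)v(r).
\]
Since $\Phi(r/\delta)\sim\Phi(r)/\delta$ and $\delta$ is arbitrary, $\Phi\le(1+o(1))v$.
In particular all moments are finite, and $\log r=o(v(r))$.
Next apply~\eqref{eq:truncated} with $s_r=r$ and any $\kappa<1$. As $G(r)\le e^{-v(r)}$,
\[
\Psi(r)\le\lceil r\rceil e^{-v(r)}+e^{-(\kappa-o(1))v(r)}.
\]
Thus $\Phi\ge(1-o(1))v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Assume that $\zeta$ is not of type C and that the conclusion fails.
Then, for every $f$ and $\eta$, some test landscape has a selection of invariant laws with convergent weights.
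Write $w_i^*$ for the limiting weights of its minima; they sum to one.
We show that $\zeta$ has type P, L or W.

Lemma~\ref{lem:crossing}(1) and~(3), with $[l,u]=[m_1+\delta,s_1-\delta]$, give
\begin{equation}\label{eq:two-wells}
\pi[s_1-\delta,u']\;\psi(y_1^+)\le K\,\pi(-\infty,s_1-\delta)\;\psi(x_1^-).
\end{equation}
Here $u'=m_2+1$ for two wells, and $u'=s_2-\delta$ for three.

\medskip\noindent\textbf{Case 1: $\Psi(\lambda r)/\Psi(r)\to0$ for every $\lambda>1$.}

\emph{Three wells.}
Take all four distances in $(1,e)$, with $y_1<x_1$ and $x_2<y_2$.
For small $\delta$, inequality~\eqref{eq:two-wells} gives $w_2^*=0$. So $w_1^*>0$ or $w_3^*>0$.

Suppose that $w_3^*>0$, and let $J$ refer to $[l,u]=[m_2+\delta,s_2-\delta]$.
Lemma~\ref{lem:crossing}(3) gives $\psi(y_2^+)\le KJ$.
We bound $J$ from above by Lemma~\ref{lem:crossing}(1), according to the position of $Y_0<u$. Put $D=s_2-m_1>3$.
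\begin{itemize}
\item By~\eqref{eq:two-wells}, the interval $[s_1-\delta,u)$ contributes at most $K\psi(x_1^-)\psi(x_2^-)/\psi(y_1^+)$.
\item The half-line $(-\infty,m_1+2\delta]$ contributes at most $K\psi(D^-)$.
\item Divide the rest into finitely many intervals $[z,z']$ of length at most $\delta$.
Parts~1 and~2 of the lemma, applied to $[m_1+\delta,z]$, give $\pi[z,z']\le K\psi((z-m_1)^-)$.
By~\eqref{eq:product}, each interval contributes at most $K\psi((z-m_1)^-)\psi((s_2-z)^-)\le K\psi(D^-)$.
\end{itemize}
Since $D>y_2$, the term $\psi(D^-)$ is $o(\psi(y_2^+))$ for small $\delta$.
Therefore $\psi(y_1^+)\psi(y_2^+)\le K\psi(x_1^-)\psi(x_2^-)$. That is, for all large $r$,
\begin{equation}\label{eq:alt1}
\Phi(x_1^-r)-\Phi(y_1^+r)\le\Phi(y_2^+r)-\Phi(x_2^-r)+K.
\end{equation}
If $w_1^*>0$, the mirror argument gives instead, for all large $r$,
\begin{equation}\label{eq:alt2}
\Phi(y_2^-r)-\Phi(x_2^+r)\le\Phi(x_1^+r)-\Phi(y_1^-r)+K.
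\end{equation}

\emph{Regularity of $\Phi$.}
Fix $\lambda>1$.
By the last bound in~\eqref{eq:psi} and the hypothesis of this case,
\[
\inf_{\lambda\le z\le\lambda^2}\Phi(zr)\ge\Phi(\sqrt\lambda\,r)-K\ge\Phi(r)
\]
for large $r$. Iteration extends the outer inequality to all $z\ge\lambda$.
Thus the nondecreasing function $\Phi_*(r)=\inf_{s\ge r}\Phi(s)$ satisfies $\Phi_*(r)\le\Phi(r)\le\Phi_*(\lambda r)$ for large $r$.
In particular $\Phi_*(\lambda r)-\Phi_*(r)\to\infty$ for every $\lambda>1$.
After enlarging the margins, \eqref{eq:alt1} and~\eqref{eq:alt2} therefore hold for $\Phi_*$ without the constant $K$.

These are the two alternatives of Lemma~\ref{lem:tauber} for $\phi(t)=\Phi_*(e^t)$, $I=[\log y_1,\log x_1]$ and $I'=[\log x_2,\log y_2]$.
The growth bound follows from~\eqref{eq:subexp}.
With $A(r)=\Phi_*(er)-\Phi_*(r)\to\infty$, we conclude that
\[
\frac{\Phi_*(xr)-\Phi_*(r)}{A(r)}\longrightarrow
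\begin{cases}(x^\beta-1)/(e^\beta-1),&0<\beta\le1,\\ \log x,&\beta=0.\end{cases}
\]
A function with this property is regularly varying with index $\beta$, and so is $A$ \citep[Appendix~B.2]{dHF2006}.
Hence $\Phi\sim\Phi_*$, and Lemma~\ref{lem:single} applies.

If $\beta=1$, it gives $v\sim\Phi$. If $0<\beta<1$, it gives $H\sim\Phi$. In both cases $\zeta$ has type W.
If $\beta=0$, then~\eqref{eq:single} gives, for every $\lambda>1$,
\[
-K\le H(r)-\log r-\Phi_*(r)\le\Phi_*(\lambda^2r)-\Phi_*(r)+K=(2\log\lambda+o(1))A(r).
\]
So $H(r)=\Phi_*(r)+\log r+o(A(r))$. Since $A\to\infty$, the law of $\zeta$ has type L.

\medskip\noindent\textbf{Case 2: $\Psi(\lambda r_n)\ge c\Psi(r_n)$ for some $\lambda>1$ and $r_n\to\infty$.}

\emph{Bounded tail ratios.}
Take two wells with $1<x_1<y_1<\lambda$, and let $\delta$ be small.
Along $r_n$, the bounds~\eqref{eq:psi} give $\psi(y_1^+)\ge c\psi(\lambda)\ge c\psi(1)\ge c\psi(x_1^-)$.
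Then~\eqref{eq:two-wells} gives $w_2^*\le Kw_1^*$, so $w_1^*>0$.
The mirror image of~\eqref{eq:two-wells} now gives $\psi(x_1^+)\le K\psi(y_1^-)$ for all large $r$, with $x_1^+<y_1^-$.
Iterating and using~\eqref{eq:psi}, we find that $\Phi(zr)-\Phi(r)$ is bounded for each $z>0$.
By~\eqref{eq:single}, the same holds for $H$.
In particular $H$ is slowly varying, and~\eqref{eq:small-sums} is available.

\emph{Exact tail ratios.}
Now take any two wells, with distances $x=x_1$ and $y=y_1$.
Use~\eqref{eq:J} with $[l,u]=[m_1+\delta,s_1-\delta]$ and $N=\lceil kr\rceil$, for a large fixed $k$.

As in Lemma~\ref{lem:crossing}(1) with $z=l$, the event $\{\sigma_0=0,\sigma_N=1\}$ implies $Y_0<u$ and $R_{k+t_1+1}\ge x-2\delta-Ka$.
Here $t_1$ is independent of $k$, and no smallness of $aN$ is needed because the drift points downward throughout $(l,u)$.
By~\eqref{eq:small-sums}, outside an event of probability $o(rG(r))$, at most one of these innovations is large and the others contribute less than $\delta/2$ to the rise.
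Hence
\[
J\le(w_1^*+o(1))(k+t_1+1)\,\tfrac12rG((x-3\delta)r).
\]

In the other direction, start in $[u,m_2+1]$.
Suppose that $\zeta_n<-(y+3\delta)r$ for one $n\in(t_0r+1,(k-t_0)r]$, and that the scaled partial sums of the other innovations stay sufficiently small.
These events are disjoint for different $n$, and the second condition has probability tending to one.
By~\eqref{eq:relax}, $Y_{n-1}\le m_2+\delta$. So $Y_n\le u$, and~\eqref{eq:relax} again gives $Y_N\le l$. Hence
\[
J\ge(w_2^*-o(1))(k-2t_0)\,\tfrac12rG((y+3\delta)r).
\]

Let $r\to\infty$ and then $k\to\infty$, and combine the result with its mirror image.
Because tail ratios are bounded, both limiting weights are positive, and
\[
\limsup_{r\to\infty}\frac{G((y+3\delta)r)}{G((x-3\delta)r)}\le\frac{w_1^*}{w_2^*}\le\liminf_{r\to\infty}\frac{G((y-3\delta)r)}{G((x+3\delta)r)}.
\]
The numbers $x,y$ and the small number $\delta$ are arbitrary.
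So $\limsup G(z'r)/G(r)\le\liminf G(zr)/G(r)$ whenever $z<z'$.
The right side is monotone in $z$. At each of its continuity points, $G(zr)/G(r)$ therefore has a finite positive limit.
By the characterization theorem \citep[Theorem~1.4.1]{BGT1987}, $G$ is regularly varying. Thus $\zeta$ has type P.
\end{proof}

\begin{lemma}[Marginals of a spherical law]\label{lem:marginal}
If one coordinate of a spherical law has type P, L, W or C, then the law itself has that type.
\end{lemma}
\begin{proof}
Let $d\ge2$. Let $G,H,\theta$ refer to $\xi$, and $G_1,H_1,\theta_1$ to its first coordinate.
Let $\Theta$ be the absolute first coordinate of a uniform unit vector, so that $G_1(r)=\E\,G(r/\Theta)$.
For every $\lambda>1$, this gives $H(r)\le H_1(r)\le H(\lambda r)+K_\lambda$.
These bounds transfer type C. They give $H=H_1+o(A)$ in type L.
In type W they give $\theta\sim\theta_1$, since near-minimizers in~\eqref{eq:theta} tend to infinity.

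In type P, let $x^{-\alpha}b(x)$ be a pointwise subsequential limit of the monotone functions $G(xr)/G_1(r)$.
The same bounds show that $b$ is bounded, and bounded convergence gives $\E[\Theta^\alpha b(x/\Theta)]=1$ for all $x>0$.
The Mellin transform
\[
\E\,\Theta^{\alpha+it}=c\,\frac{\Gamma((\alpha+it+1)/2)}{\Gamma((\alpha+it+d)/2)}
\]
has no zero for real $t$.
By Wiener's theorem, a bounded function annihilated by an integrable convolution kernel with nonvanishing transform is zero almost everywhere.
Hence $b=1/\E\Theta^\alpha$ almost everywhere, and everywhere by monotonicity. So $G$ is regularly varying.
\end{proof}

\section{Proofs of the consequences}\label{app:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:single}]
For small $\rho$, Theorem~\ref{thm:path} bounds the mass of the balls about the other roots by $e^{-cv_a}=o(a)$.
With~\eqref{eq:concentration}, this gives $w_{a,j}=1-o(a)$.
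Moving the other components of~\eqref{eq:mixture} onto the $j$th therefore has squared transport cost $o(a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
The roots, the sets $B_j$ and $\widehat B_j$, and the costs of type W depend only on oriented orbits.
Given a minimum $m_j$, take $\chi$ as in the last part of Appendix~\ref{app:generic}.
For $T>0$, the field $(1+T\chi)\nabla F$ has the same oriented orbits as $\nabla F$.
It is the gradient of a landscape that equals $F$ outside $O$ and takes the value $F(m_j)-T\rho^2/2$ at $m_j$. Take $T$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
For $\xi\sim\N(0,\sigma^2I)$, we have $\Lambda^*(z)=\norm z^2/(2\sigma^2)$.
Reversing paths gives the classical identity $V_{ij}-V_{ji}=2\{F(m_j)-F(m_i)\}/\sigma^2$.
So $e_j=2F(m_j)/\sigma^2$ solves~\eqref{eq:balance}, and the global minimum is selected.

For the converse, note that landscapes with a unique global minimum form an open dense set.
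If the noise has none of the four types, use Theorem~\ref{thm:types}(2).
In type P, use the landscapes with two minima.
In types L and W, take a double well with a selected minimum, and make the other minimum global by Corollary~\ref{cor:blind}. Proposition~\ref{prop:generic} gives an open set of such landscapes.

In type C, restrict $\Lambda$ and $\Lambda^*$ to the first axis. For $b>0$, convex duality gives
\[
\lambda(b):=\sup\{p\ge0:\Lambda(p)\le pb\}=\inf_{z>0}\frac{\Lambda^*(z+b)}z.
\]
This is the least cost per unit length of climbing a slope $b$.
Consider a separable double well, as in Appendix~\ref{app:crossing}.
Projection onto the first axis does not increase the cost of a path, so the selected minimum is the one with the more expensive climb to the saddle.

Suppose that $\lambda(b_1)/b_1>\lambda(b_2)/b_2$.
Give the two climbs the constant slopes $b_1$ and $b_2$, apart from arbitrarily short end pieces of smaller slope.
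If their heights are $h_1$ and $h_2$, their costs are arbitrarily close to $h_i\lambda(b_i)/b_i$.
Taking $h_1$ slightly smaller than $h_2$ selects the shallower minimum, and this persists on an open set.

The remaining possibility is that $\lambda(b)=2b/\sigma^2$ for all $b$ and some $\sigma>0$.
For small $b$ we have $\Lambda(\lambda(b))=b\lambda(b)$. Hence $\Lambda(p)=\sigma^2p^2/2$ near zero, and the noise is Gaussian.
\end{proof}

\end{document}
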